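# Sharp Rank Bounds for Barrier Functions in Finite-Horizon Safety Verification of Uniformly Elliptic Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much time dependence a barrier function needs in order to certify a finite-horizon exit probability of a stochastic differential equation. The setting is that of a recent converse theorem of Xue: locally Lipschitz coefficients, a uniformly elliptic diffusion matrix, a bounded safe set of class $C^{2+\gamma}$, and a compact initial set. A barrier function has rank at most $r$ if it is a sum of $r$ products of a function of the state and a function of time. We prove that, for every such system, the best bound certified at rank $r$ exceeds the worst-case exit probability by $e^{-\pi\sqrt r}$, up to factors polynomial in $r$. The constant $\pi$ does not depend on the system or on its dimension. The lower bound holds for all choices of the factors. The upper bound is attained by a polynomial divided by an explicit function of time. For polynomial data, this gives a sum-of-squares program whose barrier has asymptotically optimal degree in time; we do not bound its degree in the state or the degrees of the multipliers. Without ellipticity, an example shows that the excess can be at least $c/r$.

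## 1 Introduction

Finite-horizon safety verification asks whether a diffusion leaves a safe set before time $T$ with probability at most $\epsilon$. A barrier function settles this question through a few pointwise inequalities. Xue [1] recently proved that time-dependent barrier functions are complete for uniformly elliptic systems on bounded $C^{2+\gamma}$ sets: if the worst-case exit probability $p^*$ is strictly below $\epsilon$, then a polynomial $v(x,t)$ certifies the threshold. The theorem does not say how complicated $v$ must be.

Several earlier conditions use very little time dependence. Those in [2,4,5] include certificates of the forms $u(x)+\beta t$ and $1-e^{-\beta t}(1-u(x))$, with a single unknown function $u$. A polynomial of degree $N$ in time has $N+1$ unknown functions of the state. One could also use exponentials, splines or rational functions of time. All of these templates have the form

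$$
v(x,t)=\sum_{j=1}^{r}f_j(x)\,g_j(t).\tag{1}
$$

We call the least such $r$ the *rank* of $v$. A lower bound in terms of rank limits all of these templates at once, including those tailored to the system.

We determine the best accuracy at rank $r$. Let $\Delta_r$ be the difference between $p^*$ and the infimum of the thresholds certified at that rank. For every system in $\mathbb R^n$ that satisfies the assumptions of [1], we prove

$$
c\,r^{-2n-16}e^{-\pi\sqrt r}\le\Delta_r\le C\,r^{n+13}e^{-\pi\sqrt r},
$$

where $c,C>0$ do not depend on $r$. A small safety margin $\epsilon-p^*$ therefore requires rank $(\pi^{-2}+o(1))\log^2\frac1{\epsilon-p^*}$, and this rank suffices.

The obstruction is the mismatch between the initial and boundary values of the exit probability. It creates a boundary layer on every small time scale, and a barrier function must resolve each of these layers. Converse proofs remove the mismatch by a shift in time [1]. Our result measures the unavoidable cost of doing so.

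Our contributions are the following.

1. Under the assumptions of [1], we prove the lower bound for every barrier function of the form (1). In particular, no fixed rank is complete for any such system.
2. Under the same assumptions, we attain the constant $\pi$ with an explicit denominator that depends only on $n$, $T$ and $r$. For polynomial data, the certificate can be found by sum-of-squares (SOS) programming.
3. We give a smooth scalar system with degenerate noise for which $\Delta_r\ge c/r$. Thus ellipticity cannot be dropped.

### Related Work

Stochastic barrier functions go back to [2,3]. Finite-horizon conditions appear in [4,5], and time-dependent and vector-valued certificates in [6]. Experiments in discrete time show the benefit of time dependence [7]. The recent completeness theorems for diffusions [1,8,9] are qualitative. Algebraic convergence rates for the moment-SOS hierarchy for exit locations are proved in [10], and optimal degree bounds for Putinar representations in [11]. Those results concern polynomial degree. To our knowledge, no quantitative lower bound was known for barrier functions of arbitrary rank with unrestricted factors.

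Low-rank approximation of parabolic problems is studied, for example, in [12,13], and root-exponential upper bounds in Hilbert norms are given in [12]. Here the approximation must satisfy a differential inequality, its error is measured at the initial states only, and the generator need not be self-adjoint.

We use several classical ideas. Root-exponential rational approximation is due to Newman [14]. The nodes $e^{\pi\sqrt j}$ and the estimate in Lemma 3(i) are, in essence, those of Ganelius [15]; see also [16]. We also use the duality method for widths [17], the Bernstein–Walsh inequality and Hermite's remainder formula [18], exponentially weighted energy estimates [19], and Agmon's device of adding a variable [20]. The new ingredients are the test functions in the lower bound and a holomorphic supersolution whose slack absorbs the interpolation error.

**Notations.** We write $d(x)=\operatorname{dist}(x,\partial\mathcal X)$. Positive constants $c,C$ may change from line to line. They depend only on the system, the sets and the horizon, and never on $r$ or $\delta$. The open disc in $\mathbb C$ with diameter $(0,R)$ is $\mathbb D_R=\{\zeta\ne0:\operatorname{Re}(1/\zeta)>1/R\}$. For $\zeta\in\mathbb D_R$ we put $\vartheta(\zeta)=\operatorname{Re}\zeta/|\zeta|$.

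## 2 Preliminaries

Consider the system

$$
dX(t)=b(X(t))\,dt+\sigma(X(t))\,dW(t)
$$

in $\mathbb R^n$, with safe set $\mathcal X$, initial set $\mathcal X_0$ and horizon $T>0$. Put $a=\sigma\sigma^\top$ and $Lu=b^\top\nabla u+\frac12\operatorname{tr}(a\nabla^2u)$. We adopt the assumptions of [1].

**Assumption 1.** The maps $b$ and $\sigma$ are locally Lipschitz. The set $\mathcal X$ is bounded, open and of class $C^{2+\gamma}$ for some $\gamma\in(0,1)$. The set $\mathcal X_0\subset\mathcal X$ is compact and nonempty.

**Assumption 2.** The matrix $a$ is uniformly positive definite on $\overline{\mathcal X}$.

Since $A=a/2$ is Lipschitz on $\overline{\mathcal X}$, we can write $L=\operatorname{div}(A\nabla)+\tilde b^\top\nabla$ with $\tilde b$ bounded. Let $\tau$ be the exit time from $\mathcal X$, and set

$$
p(x,t)=\mathbb P_x(\tau\le t),\qquad p^*=\sup_{x\in\mathcal X_0}p(x,T).
$$

Under both assumptions, $p\in C^{2,1}(\overline{\mathcal X}\times(0,\infty))$ and $\partial_tp=Lp$ [1, Lemma 2].

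Following [1], a *barrier function* is a function $v\in C^{2,1}(\overline{\mathcal X}\times[0,T])$ such that

$$
\begin{cases}
\partial_tv-Lv\ge0&\text{on }\overline{\mathcal X}\times[0,T],\\
v\ge1&\text{on }\partial\mathcal X\times[0,T],\\
v(\cdot,0)\ge0&\text{on }\overline{\mathcal X}.
\end{cases}\tag{2}
$$

It certifies the threshold $\epsilon$ if $v(\cdot,T)\le\epsilon$ on $\mathcal X_0$. Its *gap* is $\eta(v)=\max_{\mathcal X_0}v(\cdot,T)-p^*$.

**Problem 1 (Accuracy at a given rank).** Determine the decay of

$$
\Delta_r=\inf\{\eta(v):v\text{ is a barrier function of the form (1)}\}.
$$

In (1) we may take each $g_j$ among the functions $v(x,\cdot)$, so these factors are continuous. The following proposition shows that a small gap forces $v$ to be close to $p$ at earlier times.

**Proposition 1.** *Let Assumption 1 hold, let $v$ be a barrier function, and let $x_0\in\mathcal X_0$ satisfy $p(x_0,T)=p^*$. Then $v\ge p$, and*

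$$
\mathbb E_{x_0}\big[(v-p)(X(T-t),t);\ \tau>T-t\big]\le\eta(v),\qquad 0\le t\le T.\tag{3}
$$

*If Assumption 2 also holds and $\mathcal X$ is connected, then*

$$
\int_{\mathcal X}|v(x,t)-p(x,t)|\,d(x)\,dx\le C\eta(v),\qquad 0\le t\le T/2.\tag{4}
$$

*Proof.* For $0\le s\le t\le T$, Dynkin's formula and (2) give

$$
v(x,t)\ge\mathbb P_x(\tau\le s)+\mathbb E_x[v(X(s),t-s);\ \tau>s].
$$

By the Markov property, $p$ satisfies the same relation with equality. Taking $s=t$ gives $v\ge p$. Subtracting the two relations gives (3).

For (4) we use the Dirichlet heat kernel estimate of [21] in the following special case. Suppose that the domain is bounded, connected and $C^{1,1}$, that $A$ is symmetric, Lipschitz and uniformly elliptic, and that $\tilde b$ is bounded. Then the Dirichlet heat kernel of $\operatorname{div}(A\nabla)+\tilde b^\top\nabla$ satisfies $q_s(x,y)\ge c\,d(x)d(y)$ for $s\in[T/2,T]$. Insert this bound into (3). ∎

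## 3 Rank Bounds for Barrier Functions

Assumptions 1 and 2 hold throughout this section. We first describe the boundary layer of $p$. We then estimate two finite products and construct a holomorphic supersolution. These tools yield the main theorem.

### 3.1 The Boundary Layer

For $k>0$, put

$$
\phi_k(x)=\mathbb E_xe^{-k^2\tau}=k^2\int_0^\infty e^{-k^2t}p(x,t)\,dt.
$$

For the generator $\partial_y^2$ on a half-line, this function is $e^{-ky}$. The first lemma compares $\phi_k$ with that model, even when $k$ is close to the imaginary axis.

**Lemma 1 (Boundary layer).** *There are $\kappa_0\ge1$ and a Lipschitz function $\rho$ on $\overline{\mathcal X}$ with $cd\le\rho\le Cd$ such that $\phi_k(x)$ extends holomorphically to a neighborhood of $\{\operatorname{Re}k\ge\kappa_0\}$. On this half-plane,*

$$
|\phi_k(x)-e^{-k\rho(x)}|\le\frac{C}{|k|}\left(\frac{|k|}{\operatorname{Re}k}\right)^{n+2}e^{-c\,d(x)\operatorname{Re}k}.\tag{5}
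$$

**Lemma 2 (Complex time).** *For $x\in\mathcal X$, the function $p(x,\cdot)$ extends holomorphically to $\mathbb D_{3T+1}$, where*

$$
|p(x,\zeta)|+(|\zeta|+d(x)^2)\,|\partial_tp(x,\zeta)|\le C\vartheta(\zeta)^{-n-4}.\tag{6}
$$

*Moreover, there are $d_0,C_1>0$ such that $p(x,t)\ge c$ whenever $d(x)\le d_0$ and $t\ge C_1d(x)^2$.*

Both lemmas are proved in Appendix A.

### 3.2 Two Product Estimates

The constant $\pi$ enters through the next lemma. Part (i) is used in the upper bound and part (ii) in the lower bound.

**Lemma 3.** *Let $r\ge3$ and $\beta_j=e^{\pi\sqrt j}$ for $1\le j\le r$.*

*(i) For $1\le y\le\beta_r/r$ and every index $i$,*

$$
\prod_{j\ne i}\left|\frac{y-\beta_j}{y+\beta_j}\right|\le\frac{Cr^3}{y}.
$$

*(ii) If $z\ne0$ and $|\arg z|=\frac\pi4-\frac1{2r}$, then*

$$
\prod_{j=1}^r\left|\frac{z+\beta_j^{-1/2}}{z-\beta_j^{-1/2}}\right|\le C\max(1,|z|^{-2}).
$$

The proof is in Appendix A.

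### 3.3 A Holomorphic Supersolution

Interpolation errors are largest near $\partial\mathcal X$ at small times. Absorbing them with a uniform slack would lose the constant $\pi$. The next lemma concentrates the slack where it is needed.

**Lemma 4.** *Let $0<\delta\le\min(1/4,T/2)$, and put $\mu=(\delta+d^2)^{-1}$ and $\ell=\log(1/\delta)$. There are $\varpi\in C^2(\overline{\mathcal X})$ and $V\in C^{2,1}(\overline{\mathcal X}\times(0,3T))$ with the following properties.*

*(i) $\partial_tV-LV=\varpi/(t+\delta)$ and $V\ge\varpi\ge c\delta\mu$. On $\partial\mathcal X$, $V=1$.*

*(ii) $V(x,T+\delta)\le p(x,T)+C\delta\ell^2$.*

*(iii) For $x\in\mathcal X$, the functions $V(x,\cdot)$ and $LV(x,\cdot)$ extend holomorphically to $\mathbb D_{3T}$, where*

$$
|\zeta|^{-1}|V(x,\zeta)-\varpi(x)|+|LV(x,\zeta)|\le C\vartheta(\zeta)^{-n-4}\ell\,\mu(x).
$$

The proof is in Appendix A.

### 3.4 Matching Lower and Upper Bounds

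For $r\ge3$, define

$$
s_j=r\,e^{-\pi(\sqrt r-\sqrt j)}\quad(0\le j\le r),\qquad \delta_r=r^{n+11}s_0,
$$

$$
Q_r(t)=\prod_{j=2}^r\big[t+\delta_r+s_j(3T-t-\delta_r)\big].\tag{7}
$$

The polynomial $Q_r$ is positive on $[0,T]$ once $\delta_r\le T/2$.

**Theorem 1 (Sharp rank bounds).** *Let Assumptions 1 and 2 hold.*

**(i) Lower bound.** *For every $r\ge1$, every barrier function of rank at most $r$ satisfies*

$$
\eta(v)\ge c\,r^{-2n-16}e^{-\pi\sqrt r}.
$$

**(ii) Upper bound.** *For every sufficiently large $r$, there is $P\in\mathbb R[x,t]$ with $\deg_tP\le r-1$ such that $v=P/Q_r$ satisfies (2) strictly and*

$$
\eta(v)\le C\,r^{n+13}e^{-\pi\sqrt r}.
$$

*Consequently, $\log(1/\Delta_r)=\pi\sqrt r+O(\log r)$.*

*Proof.* **Part (i): Lower bound.** Since $\Delta_r$ is nonincreasing, we may assume that $r$ is large. Choose $x_0\in\mathcal X_0$ with $p(x_0,T)=p^*$, and replace $\mathcal X$ by the component that contains $x_0$. Then (4) holds. We construct a function of time that annihilates $v$ but not $p$.

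*Step 1: The test function.* Put $m=r+3$ and

$$
\lambda_j=m^{2n+12}e^{\pi(\sqrt m-\sqrt j)},\qquad k_j=\sqrt{\lambda_j},\qquad 0\le j\le m.
$$

By counting dimensions, there is a nonzero real function $h(t)=\sum_{j=1}^mc_je^{-\lambda_jt}$ such that

$$
\int_0^\infty h\,dt=\int_0^\infty t\,h\,dt=0,\qquad\int_0^{T/2}hg_i\,dt=0\quad(1\le i\le r).\tag{8}
$$

Define

$$
F(z)=\sum_{j=1}^m\frac{c_j}{\lambda_j-z},\qquad G(k)=\frac{F(k^2)}{k^2}.
$$

The first two conditions in (8) say that $F(0)=F'(0)=0$. Thus the even rational function $G$ is $O(|k|^2)$ at zero and $O(|k|^{-4})$ at infinity. Scale $h$ so that $\max_{\xi\in\mathbb R}|G(i\xi)|=1$.

*Step 2: Growth of $G$.* Multiplying $G$ by $\prod_{j=1}^m(k-k_j)/(k+k_j)$ removes its poles in the right half-plane. The maximum principle gives

$$
|G(k)|\le\prod_{j=1}^m\left|\frac{k+k_j}{k-k_j}\right|,\qquad\operatorname{Re}k\ge0.\tag{9}
$$

If $|k|\le k_m/m$ or $|k|\ge mk_0$, each factor is at most $1+C/m$. Since $G$ is even, $|G|\le C$ in both regions. The Schwarz lemma at zero and at infinity yields

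$$
|G(k)|\le
\begin{cases}
C(m|k|/k_m)^2,&|k|\le k_m/m,\\
C(mk_0/|k|)^4,&|k|\ge mk_0.
\end{cases}\tag{10}
$$

Let $\Gamma$ be the curve $k=\kappa_0+|\xi|/m+i\xi$, $\xi\in\mathbb R$, oriented upward. For large $m$, the points $k_1,\dots,k_m$ lie to its right. On $\Gamma$ we have

$$
|k|\le(m+1)\operatorname{Re}k,\qquad\operatorname{Re}k\le\frac{k_j+|\xi|}{m},\qquad|k-k_j|\ge c(k_j+|\xi|).
$$

The square of the $j$th factor in (9) is $1+4k_j\operatorname{Re}k/|k-k_j|^2\le1+C/m$. Hence $|G|\le C$ on $\Gamma$. Together with (10), this gives

$$
\int_\Gamma\frac{|G(k)|}{|k|^2}\,|dk|\le\frac{Cm}{k_m}=Cm^{-n-5}.\tag{11}
$$

*Step 3: Size of $h$.* Let $\Gamma'$ be the clockwise boundary of

$$
\{z:|\arg z|\le\tfrac\pi2-\tfrac1m,\ |z|\ge\lambda_m/m^2\}.
$$

By residues, $h(t)=\frac1{2\pi i}\int_{\Gamma'}e^{-zt}F(z)\,dz$ for $t>0$.

On the two rays of $\Gamma'$, apply (9) and Lemma 3(ii), with $m$ in place of $r$ and at the point $\sqrt z/k_0$. This gives $|F(z)|\le C\max(|z|,\lambda_0)$. Using (10) on the circular arc and for $|z|\ge m^2\lambda_0$, we obtain

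$$
|F(z)|\le Cm^2\lambda_0\min(1,m^2\lambda_0/|z|),\qquad z\in\Gamma'.
$$

Therefore $\int_{\Gamma'}|F(z)|\,|dz|/|z|\le Cm^3\lambda_0$. Since $\operatorname{Re}z\ge|z|/(2m)$ on $\Gamma'$,

$$
\int_{t_0}^\infty|h|\,dt\le Cm^4\lambda_0\,e^{-t_0\lambda_m/(2m^3)},\qquad t_0\ge0.\tag{12}
$$

For $t_0=T/2$, the right side tends to zero as $m\to\infty$.

*Step 4: The half-line model.* Define

$$
\Phi(x)=\int_0^\infty h(t)p(x,t)\,dt=\sum_{j=1}^m\frac{c_j}{\lambda_j}\phi_{k_j}(x),\qquad
\Phi_0(y)=\sum_{j=1}^m\frac{c_j}{\lambda_j}e^{-k_jy}.
$$

The sine transform of $\Phi_0$ is

$$
\int_0^\infty\Phi_0(y)\sin(\xi y)\,dy=\sum_{j=1}^m\frac{c_j\,\xi}{\lambda_j(\lambda_j+\xi^2)}=\frac{F(0)-F(-\xi^2)}{\xi}=\xi\,G(i\xi).
$$

Since $|\sin\xi y|\le|\xi|y$, our normalization implies

$$
\int_0^\infty|\Phi_0(y)|\,y\,dy\ge1.\tag{13}
$$

Closing $\Gamma$ to the right, and using (5) and (10) on the closing arcs, we also have

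$$
\Phi(x)=\frac1{\pi i}\int_\Gamma kG(k)\phi_k(x)\,dk,\qquad
\Phi_0(y)=\frac1{\pi i}\int_\Gamma kG(k)e^{-ky}\,dk.\tag{14}
$$

Fix a small $y_0>0$, depending only on the system. We have $\int_{y_0}^\infty ye^{-y\operatorname{Re}k}dy\le C(\operatorname{Re}k)^{-3}$. By (11) and (14), the range $y\ge y_0$ contributes at most $Cm^{-n-2}$ to (13).

Along each inward normal segment of a fixed small length, $\rho$ is Lipschitz and takes every value in $[0,y_0]$. Integrating in normal coordinates and using $d\ge c\rho$, we get

$$
\int_{\mathcal X}|\Phi_0(\rho(x))|\,d(x)\,dx\ge c\int_0^{y_0}|\Phi_0(y)|\,y\,dy\ge c.\tag{15}
$$

*Step 5: Comparison with the model.* Normal coordinates also give $\int_{\mathcal X}e^{-c\kappa d}d\,dx\le C\kappa^{-2}$ for $\kappa\ge1$. Hence (5), (11) and (14) imply

$$
\int_{\mathcal X}|\Phi-\Phi_0\circ\rho|\,d\,dx\le Cm^{n+4}\int_\Gamma\frac{|G(k)|}{|k|^2}\,|dk|\le\frac Cm.
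$$

With (15), this shows that $\int_{\mathcal X}|\Phi|\,d\,dx\ge c$ for large $m$.

*Step 6: Conclusion.* By (1) and (8),

$$
\Phi(x)=\int_0^{T/2}h(t)\,(p-v)(x,t)\,dt+\int_{T/2}^\infty h(t)p(x,t)\,dt.
$$

Now (4) and (12) give $c\le Cm^4\lambda_0\,\eta(v)+o(1)$, where the last term does not depend on $v$. Since $\lambda_0=m^{2n+12}e^{\pi\sqrt m}$ and $m=r+3$, Part (i) follows.

**Part (ii): Upper bound.** Put $\delta=\delta_r$, and take $V,\varpi,\mu$ from Lemma 4. For large $r$ we have $\ell\le\pi\sqrt r$. We interpolate $V$ in time and show that its slack absorbs the error.

*Step 1: The interpolation operator.* The map $s=\zeta/(3T-\zeta)$ takes $\mathbb D_{3T}$ onto the right half-plane. Let $S$ be the sector $|\arg s|\le\frac\pi2-\frac1r$, $s\ne0$. On $S$,

$$
\vartheta(\zeta)\ge\frac1{2r},\qquad|\zeta|\le3T\min(|s|,1).
$$

For real $\zeta\in[\delta,T+\delta]$ and large $r$, we have $s\in[s_0,1]$. On this interval, $s/\zeta$ and $ds/d\zeta$ lie between positive constants. Put

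$$
B(s)=\prod_{j=1}^r\frac{s-s_j}{s+s_j},\qquad\omega(s)=(s+s_1)B(s),\qquad
\Pi H(s)=\sum_{j=1}^r\frac{\omega(s)\,H(s_j)}{\omega'(s_j)(s-s_j)}.
$$

Then $\Pi H$ is the unique function of the form $R(s)/\prod_{j=2}^r(s+s_j)$, with $\deg R\le r-1$, that agrees with $H$ at $s_1,\dots,s_r$. In particular, $\Pi$ preserves constants.

Apply Lemma 3(i) with $y=s/s_0$, and differentiate $B$ factor by factor. This gives

$$
|\omega(s)|\le Cr^3s_0,\qquad|\omega'(s)|\le Cr^4s_0/s,\qquad s_0\le s\le1.\tag{16}
$$

For $z\in\partial S$, each factor of $|B(z)|^2$ equals

$$
1-\frac{4s_j\operatorname{Re}z}{|z+s_j|^2}\ge1-\frac2r.
$$

Hence $|\omega(z)|\ge c(|z|+s_0)$ there. Also $|z-s|\ge c(|z|+s)$ for $s>0$.

*Step 2: Interpolation errors.* If $H$ is bounded and holomorphic on $S$, the residue theorem gives

$$
H(s)-\Pi H(s)=\omega(s)J_H(s),\qquad
J_H(s)=\frac1{2\pi i}\int_{\partial S}\frac{H(z)\,dz}{\omega(z)(z-s)}.
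$$

Fix $x\in\mathcal X$, and regard $V$ and $LV$ as functions of $s$. By Lemma 4(iii), on $S$,

$$
|V-\varpi|\le Cr^{n+5}\mu\min(|s|,1),\qquad|LV|\le Cr^{n+5}\mu.
$$

For $s_0\le s\le1$, we have

$$
\int_0^\infty\frac{\min(y,1)\,dy}{(y+s_0)(y+s)}\le Cr,\qquad
\int_0^\infty\frac{y\,dy}{(y+s_0)(y+s)^2}\le\frac1s,\qquad
\int_0^\infty\frac{dy}{(y+s_0)(y+s)}\le\frac{Cr}s.
$$

These three integrals control $J_{V-\varpi}$, $J_{V-\varpi}'$ and $J_{LV}$, respectively.

Let $e=V-\Pi V$. The operator $\Pi$ acts only in time, so it commutes with $L$. Using (16), we find for $\zeta\in[\delta,T+\delta]$ that

$$
|e|+\zeta\,|\partial_te|+\zeta\,|Le|\le Cr^{n+10}s_0\,\mu=\frac Cr\,\delta\mu.\tag{17}
$$

*Step 3: The barrier inequalities.* Define $\tilde v(x,t)=\Pi V+\delta$, evaluated at $\zeta=t+\delta$. By Lemma 4(i) and (17), for large $r$,

$$
\partial_t\tilde v-L\tilde v\ge\frac{c\delta\mu}{\zeta+\delta}-\frac{C\delta\mu}{r\zeta}\ge\frac{c\delta\mu}{4\zeta},
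\qquad
\tilde v(\cdot,0)\ge\Big(c-\frac Cr\Big)\delta\mu+\delta\ge\delta.
$$

These inequalities extend to $\overline{\mathcal X}$ by continuity. On $\partial\mathcal X$ we have $\tilde v=1+\delta$, because $\Pi$ preserves constants. Thus $\tilde v$ satisfies (2) strictly.

Since $\mu\le C$ on $\mathcal X_0$, Lemma 4(ii) and (17) give

$$
\eta(\tilde v)\le C\delta\ell^2\le Cr^{n+13}e^{-\pi\sqrt r}.
$$

*Step 4: Polynomial numerator.* Substituting $s=(t+\delta)/(3T-t-\delta)$ shows that

$$
\tilde v(x,t)=\frac1{Q_r(t)}\sum_{j=0}^{r-1}f_j(x)\,t^j,\qquad f_j\in C^2(\overline{\mathcal X}).
$$

Polynomials are dense in $C^2(\overline{\mathcal X})$. Replacing each $f_j$ by a close enough polynomial preserves the strict inequalities and changes the gap by at most $\delta$. ∎

**Corollary 1.** *Let Assumptions 1 and 2 hold, and put $\Lambda=\log\frac1{\epsilon-p^*}$. As $\epsilon\downarrow p^*$, the least rank of a barrier function that certifies $\epsilon$ is*

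$$
\frac{\Lambda^2}{\pi^2}+O(\Lambda\log\Lambda).
$$

*Proof.* Solve the two bounds of Theorem 1 for $r$. ∎

## 4 Semidefinite Programming Computation

The denominator $Q_r$ is fixed in advance, so the search for the numerator is convex.

**Assumption 3.** The entries of $b$ and $\sigma$ are polynomials. The sets $\overline{\mathcal X}\times[0,T]$, $\partial\mathcal X\times[0,T]$, $\overline{\mathcal X}$ and $\mathcal X_0$ are basic closed semialgebraic sets. Their respective quadratic modules $\mathcal M_D,\mathcal M_B,\mathcal M_I,\mathcal M_T$ are Archimedean.

Consider the following program in $P\in\mathbb R[x,t]$ with $\deg_tP\le r-1$:

$$
\begin{cases}
Q_r(\partial_tP-LP)-Q_r'P\in\mathcal M_D,\\
P-Q_r\in\mathcal M_B,\\
P(\cdot,0)\in\mathcal M_I,\\
\epsilon\,Q_r(T)-P(\cdot,T)\in\mathcal M_T.
\end{cases}\tag{18}
$$

Once the remaining degrees are bounded, (18) is a semidefinite program. Replacing $Q_r$ by $1$ recovers the program of [1].

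**Theorem 2.** *Let Assumptions 1–3 hold, and let $r$ be sufficiently large.*

*(i) If (18) is feasible, then $p^*\le\epsilon$.*

*(ii) If $\epsilon-p^*>Cr^{n+13}e^{-\pi\sqrt r}$, then (18) is feasible for some degree of $P$ in $x$ and some multiplier degrees.*

*(iii) If $\epsilon-p^*<c\,r^{-2n-16}e^{-\pi\sqrt r}$, then (18) is infeasible for all such degrees. This remains true if $Q_r$ is replaced by any polynomial in $t$ that is positive on $[0,T]$.*

*Proof.* A solution gives a barrier function $P/Q_r$ of rank at most $r$ that certifies $\epsilon$. Thus (i) follows from Proposition 1, and (iii) from Theorem 1(i).

In case (ii), the polynomial from Theorem 1(ii) makes all four expressions in (18) strictly positive on their sets. By Putinar's theorem [22], a polynomial that is strictly positive on such a set belongs to its Archimedean quadratic module. ∎

**Remark 1.** The denominator cannot be omitted. Under Assumptions 1 and 2, let $v$ be a barrier function that is a polynomial of degree $N\ge1$ in $t$, and write $\eta=\eta(v)$. On the component used in (4), put $\|f\|=\int_{d<\varepsilon}|f|\,d\,dx$. By (4), $\|v(\cdot,0)\|\le C\eta$ and $\|v(\cdot,t)\|\le C(\varepsilon^2+\eta)$ for $t\le T/2$. By Lemma 2, $\|p(\cdot,C_1\varepsilon^2)\|\ge c\varepsilon^2$ for small $\varepsilon$. Markov's inequality for the derivative of a polynomial, which holds in any normed space, now gives

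$$
c\varepsilon^2\le C\eta+CN^2\varepsilon^2(\varepsilon^2+\eta).
$$

Taking $\varepsilon$ to be a small multiple of $1/N$ yields $\eta\ge cN^{-2}$.

**Remark 2.** Theorem 2 does not bound the degree in $x$ or the degrees of the multipliers, so it does not bound the size of the semidefinite program. The powers of $r$ in Theorem 1 have not been optimized, and we make no claim about numerical performance at small ranks.

## 5 Illustrative Examples

**Example 1 (Elliptic benchmarks).** The two benchmarks of [1] are Brownian motion in an interval and a rotating Ornstein–Uhlenbeck process in a disc. Both satisfy Assumptions 1 and 2, so both have $\log(1/\Delta_r)=\pi\sqrt r+O(\log r)$.

The certificates $u(x)+\beta t$ and $1-e^{-\beta t}(1-u(x))$ have rank at most two. On these systems their gaps are therefore bounded below by a positive constant, however $u$ and $\beta$ are chosen. The same holds for certificates $w^\top e^{Mt}u(x)$ built from a vector function $u$ of any fixed length.

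**Example 2 (Degenerate noise).** Let $\sigma:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-1]$ and equal to $0$ on $[0,\infty)$. Consider

$$
dX=dt+\sigma(X)\,dW,\qquad\mathcal X=(-10,1),\qquad\mathcal X_0=\{-2\},\qquad T=12.
$$

Assumption 1 holds and Assumption 2 fails.

**Proposition 2.** *For this system, $\Delta_r\ge c/r$ for every $r\ge1$.*

*Proof.* Until it reaches $-1$, the process is a Brownian motion with unit drift. The time at which it reaches $-1$, restricted to the event that it has not yet exited, has a continuous positive density on $(0,\infty)$.

Started at $-1$, the process is $-1+t+M(t)$, where $M$ is a martingale with $\mathbb EM(9)^2\le9$. By Doob's inequality, $\sup_{t\le9}|M(t)|<6$ with probability at least $3/4$. On that event the process reaches $0$ within time $9$, before exiting. By the strong Markov property, the hitting time of $0$ from $-2$, restricted to no earlier exit, has a density at least $c$ on $[10,12]$.

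After reaching $0$, the process moves to the right at unit speed. Hence, for $t\in[0,1]$, the law of $X(T-t)$ on $\{\tau>T-t\}$ has a density at least $c$ on $(0,1)$. Also $p(y,t)=\mathbf 1_{\{t\ge1-y\}}$ for $y\in(0,1)$. By (3), every barrier function satisfies

$$
\int_0^1|v(y,t)-p(y,t)|\,dy\le C\eta(v),\qquad0\le t\le1.\tag{19}
$$

Let $v$ have the form (1), and put $t_i=i/(2r)$. For $z\in[-1,1]^{2r}$, define

$$
\mathcal D_zg=\sum_{i=1}^{2r}z_i\,\big(g(t_i)-g(t_{i-1})\big).
$$

Choose an extreme point of the polytope $\{z\in[-1,1]^{2r}:\mathcal D_zg_j=0\text{ for all }j\}$. At least $r$ of its coordinates equal $\pm1$.

We have $\mathcal D_zv(y,\cdot)=0$, whereas $\mathcal D_zp(y,\cdot)=z_i$ when $1-y\in(t_{i-1},t_i]$. By (19),

$$
\frac12\le\int_0^1|\mathcal D_z(p-v)(y,\cdot)|\,dy\le4rC\eta(v).\qquad∎
$$

## 6 Conclusion

For uniformly elliptic systems with locally Lipschitz coefficients on bounded $C^{2+\gamma}$ sets, the best barrier function of rank $r$ has gap $e^{-\pi\sqrt r}$ up to polynomial factors. The converse theorem of [1] thus holds with a rank of order the squared logarithm of the inverse margin. No choice of factors improves the leading constant, and the statement fails without ellipticity.

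Two questions remain open: the exact power of $r$ in front of $e^{-\pi\sqrt r}$, and the spatial degree needed at the optimal rank.

## Appendix A

### Proof of Lemma 1

Write $\kappa=\operatorname{Re}k$ and $\theta=\kappa/|k|$.

*Step 1: An approximate solution.* Choose $\rho_0\in C^2(\overline{\mathcal X})$, positive in $\mathcal X$ and equal to $d$ near the boundary. Put

$$
\chi=(\nabla\rho_0^\top A\nabla\rho_0+\rho_0)^{-1/2},\qquad\rho=\chi\rho_0,\qquad N=\chi\nabla\rho_0.
$$

These functions are Lipschitz, and $cd\le\rho\le Cd$. Since $\nabla\rho=N+\rho_0\nabla\chi$ and $N^\top AN=1-\chi^2\rho_0$, we have $\nabla\rho^\top AN-1=O(d)$.

For $E=e^{-k\rho}$, direct differentiation gives $(L-k^2)E=f+\operatorname{div}F$ in the weak sense, where

$$
f=E\big[k^2(\nabla\rho^\top AN-1)-k\operatorname{div}(AN)-k\,\tilde b^\top\nabla\rho\big],\qquad F=-kE\rho_0A\nabla\chi.
$$

Thus, for some $c_1>0$,

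$$
|f|/|k|+|F|\le C(1+|k|d)e^{-\kappa\rho}\le C\theta^{-1}e^{-c_1\kappa d}.\tag{20}
$$

We seek $\phi_k=E+w$, where $w\in H_0^1(\mathcal X)$ solves $(k^2-L)w=f+\operatorname{div}F$.

*Step 2: Weighted energy estimate.* Let $\beta=c_2\kappa$ with $c_2\le\min(c_1,1)$, and let $\psi$ be a real function with Lipschitz constant at most $2\beta$. Put $Y=e^\psi w$ and $\|Y\|_k^2=|k|^2\|Y\|_2^2+\|\nabla Y\|_2^2$.

Test the equation with $e^\psi\overline Y$, multiply by $\bar k/|k|$, and take real parts. The principal terms give

$$
\theta\Big(|k|^2\|Y\|_2^2+\int\nabla\overline Y^\top A\nabla Y\Big)\ge c\,\theta\|Y\|_k^2.
$$

The remaining terms on the left contain $\tilde b$ or $\nabla\psi$. They are bounded by

$$
C\frac{1+\beta}{|k|}\|Y\|_k^2=C\theta\,(\kappa^{-1}+c_2)\|Y\|_k^2.
$$

They can be absorbed if $c_2$ is small and $\kappa_0$ is large. With $\psi=0$, the Lax–Milgram theorem gives a unique solution, and $\phi_k$ is holomorphic in $k$ with values in $H^1$. For general $\psi$ we obtain

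$$
\|Y\|_k\le C\theta^{-1}\big(\|e^\psi f\|_2/|k|+\|e^\psi F\|_2\big).
$$

Fix $x_1\in\mathcal X$ and take $\psi(x)=\beta(d(x)-|x-x_1|)$. By (20), the bracket is at most $C\theta^{-1}\beta^{-n/2}$. With $R=1/|k|$, it follows that

$$
R^{-n/2}\|w\|_{L^2(\mathcal X\cap B_{3R}(x_1))}\le C\theta^{-2-n/2}|k|^{-1}e^{-\beta d(x_1)}.\tag{21}
$$

*Step 3: Pointwise estimate.* The function $\tilde w(x,s)=e^{iks}w(x)$ vanishes on $\partial\mathcal X\times\mathbb R$ and satisfies

$$
(L+\partial_s^2)\tilde w=-e^{iks}f-\operatorname{div}_x(e^{iks}F).
$$

This operator has real coefficients that do not depend on $k$. Moreover, $|e^{iks}|$ lies between positive constants for $|s|\le3R$. Apply the local maximum estimate up to the boundary [23, Theorem 8.25] to the real and imaginary parts of $\pm\tilde w$. It gives

$$
|w(x_1)|\le C\big(R^{-n/2}\|w\|_2+R^2\|f\|_\infty+R\|F\|_\infty\big),
$$

with all norms taken over $\mathcal X\cap B_{3R}(x_1)$. Now (20) and (21) give (5).

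The same local estimate upgrades holomorphy in $H^1$ to holomorphy at each point $x$. For real $k$, the solution is classical by Schauder theory, and Dynkin's formula identifies it with $\mathbb E_xe^{-k^2\tau}$. ∎

### Proof of Lemma 2

By Lemma 1, for $\kappa=\operatorname{Re}k\ge\kappa_0$,

$$
|\phi_k(x)|\le C(|k|/\kappa)^{n+2}e^{-c\kappa d(x)}.
$$

The Laplace transform $\phi_{\sqrt z}(x)/z$ of $p(x,\cdot)$ is therefore holomorphic and $O(1/|z|)$ in a sector $|\arg(z-z_0)|\le3\pi/4$, for large $z_0>0$. Invert the transform along the boundary of this sector, substitute $z=k^2$, and deform the contour to a vertical line. For $\zeta>0$, this gives

$$
p(x,\zeta)=\frac1{\pi i}\int_{\operatorname{Re}k=\kappa}e^{k^2\zeta}\phi_k(x)\,\frac{dk}k.
$$

The integral is holomorphic for $\operatorname{Re}\zeta>0$ and does not depend on $\kappa\ge\kappa_0$.

For $\zeta\in\mathbb D_{3T+1}$, write $\vartheta=\vartheta(\zeta)$ and choose $\kappa^2=\kappa_0^2(3T+1)\vartheta/|\zeta|\ge\kappa_0^2$. For $k=\kappa(1+iy)$,

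$$
\operatorname{Re}(k^2\zeta)\le\kappa^2|\zeta|\big[(1-y^2)\vartheta+2|y|\big]\le C-c\,\vartheta^2y^2.
$$

Differentiating under the integral, we obtain

$$
|\partial_tp(x,\zeta)|\le C\kappa^2e^{-c\kappa d}\int_{\mathbb R}(1+y^2)^{(n+3)/2}e^{-c\vartheta^2y^2}dy\le\frac{C\vartheta^{-n-4}}{\kappa^{-2}+d^2}.
$$

Since $\kappa^{-2}\ge c|\zeta|$, this is the derivative bound in (6). Integrating it along the circular arc from $|\zeta|$ to $\zeta$ gives the bound on $p$.

Finally, take $k=1/d(x)$ in (5). If $d(x)$ is small, then $\phi_k(x)\ge e^{-C}-Cd(x)\ge c$. Since $\phi_k(x)\le p(x,t)+e^{-k^2t}$, the last claim follows. ∎

### Proof of Lemma 4

*Step 1: An average of time shifts.* Define

$$
U(x,t)=\delta+\delta\int_\delta^1p(x,t+u)\,\frac{du}{u^2},\qquad\varpi=U(\cdot,0).
$$

Then $\partial_tU=LU$, $U=1$ on $\partial\mathcal X$, and $U$ is nondecreasing in $t$.

We claim that $\varpi\ge c\delta\mu$. If $d\le d_0$ and $u_0=\delta+C_1d^2\le1/2$, then Lemma 2 gives $\varpi\ge c\delta\int_{u_0}^1u^{-2}du\ge c\delta\mu$. Otherwise $d\ge c$, and $\varpi\ge\delta\ge c\delta\mu$.

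Put $Z=U-p$. Dynkin's formula gives $Z(x,t)=\mathbb E_x[\varpi(X(t));\tau>t]\ge0$. We also have

$$
Z(x,\zeta)=\delta\,(1-p(x,\zeta))+\delta\int_\delta^1\big(p(x,\zeta+u)-p(x,\zeta)\big)\frac{du}{u^2}.
$$

For $\zeta\in\mathbb D_{3T}$ and $0\le u\le1$, the point $\zeta+u$ lies in $\mathbb D_{3T+1}$. It satisfies $\vartheta(\zeta+u)\ge\vartheta(\zeta)$ and $|\zeta+u|\ge\max(|\zeta|,u)$. By (6), the difference under the integral is at most $C\vartheta^{-n-4}\min\big(1,u/(|\zeta|+d^2)\big)$. Hence

$$
|Z(x,\zeta)|\le\frac{C\vartheta^{-n-4}\,\delta\ell}{\delta+|\zeta|+d^2},\qquad|\partial_tU(x,\zeta)|\le C\vartheta^{-n-4}\mu.\tag{22}
$$

Letting $\zeta\downarrow0$ along the real axis gives $\varpi\le C\delta\ell\mu$.

*Step 2: The source term.* Set

$$
w(x,\zeta)=\int_0^\zeta\frac{Z(x,u)}{\zeta-u+\delta}\,du,\qquad V=U+w,
$$

where the integral runs along the segment. For real times, Duhamel's principle identifies $w$ with the solution of $\partial_tw-Lw=\varpi/(t+\delta)$ with zero initial and boundary values. The source is Hölder continuous up to the boundary. The parabolic Schauder estimates [24, Chapter IV], applied after a cutoff in time, give $w\in C^{2,1}(\overline{\mathcal X}\times(0,3T))$. Since $w\ge0$ and $U\ge\varpi$, part (i) follows.

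By (22),

$$
(Z+w)(x,T+\delta)\le C\delta\ell\left(1+\int_0^{T+\delta}\frac{du}{(\delta+u)(T+2\delta-u)}\right)\le C\delta\ell^2.
$$

By (6), $p(x,T+\delta)\le p(x,T)+C\delta$. Since $V=p+Z+w$, this proves (ii).

*Step 3: Complex estimates.* The function $w(x,\cdot)$ is holomorphic in $\mathbb D_{3T}$, and

$$
\partial_tw(x,\zeta)=\frac{Z(x,\zeta)}\delta-\int_0^\zeta\frac{Z(x,u)}{(\zeta-u+\delta)^2}\,du.
$$

On the segment, $\vartheta(u)=\vartheta(\zeta)$ and $|\zeta-u+\delta|^2\ge|\zeta-u|^2+\delta^2$. Thus (22) gives $|\partial_tV|\le C\vartheta^{-n-4}\ell\mu$. Integrating along the segment from $0$ gives the bound on $V-\varpi$.

The identity $LV=\partial_tV-\varpi/(\zeta+\delta)$ provides the holomorphic extension of $LV$. Its bound follows from $\varpi\le C\delta\ell\mu$ and $|\zeta+\delta|\ge\delta$. This proves (iii). ∎

## Appendix B

### Proof of Lemma 3

Let $g\ge0$ be even, bounded and nonincreasing on $[0,\infty)$. Then $j\mapsto g(u-\pi\sqrt j)$ is unimodal, with total variation at most $2g(0)$. Comparing the sum with an integral gives

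$$
\left|\sum_{j=1}^rg(u-\pi\sqrt j)-\frac2{\pi^2}\int_0^{\pi\sqrt r}g(u-v)\,v\,dv\right|\le2g(0).\tag{23}
$$

*Part (i).* Write $y=e^u$, so that $0\le u\le\pi\sqrt r-\log r$. Take

$$
g(v)=\min\big(\log\coth(|v|/2),\ \log r\big).
$$

The $j$th factor of the product is at most $e^{-g(u-\pi\sqrt j)}$. From the series $\log\coth(v/2)=2\sum_{l\text{ odd}}e^{-lv}/l$, we get $\int_{\mathbb R}g=\pi^2/2-O(1/r)$.

By symmetry, $\int_{\mathbb R}g(u-v)v\,dv=u\int_{\mathbb R}g$. The range $v<0$ contributes a negative amount to this integral. The range $v>\pi\sqrt r$ contributes at most

$$
C\int_{\pi\sqrt r}^\infty e^{u-v}v\,dv\le C.
$$

By (23), the sum is therefore at least $u-2\log r-C$. Omitting one term lowers it by at most $\log r$. This proves (i).

*Part (ii).* Write $|z|^2=e^{-u}$ and $\varphi=|\arg z|$. The logarithm of the $j$th factor is $g_\varphi(u-\pi\sqrt j)$, where

$$
g_\varphi(v)=\frac12\log\frac{\cosh(v/2)+\cos\varphi}{\cosh(v/2)-\cos\varphi}
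=2\sum_{l\text{ odd}}\frac{\cos l\varphi}{l}\,e^{-l|v|/2}.
$$

The derivative of $g_\varphi$ in $\varphi$ is uniformly bounded for $\varphi\in[\pi/8,\pi/4]$. Replacing $\varphi$ by $\pi/4$ thus changes the sum of the $r$ logarithms by at most $C$. For $g=g_{\pi/4}$,

$$
\int_{\mathbb R}g=8\sum_{l\text{ odd}}\frac{\cos(l\pi/4)}{l^2}=\frac{\pi^2}2.
$$

Since $v\le\max(u,0)+|v-u|$, the estimate (23) bounds the sum by $\max(u,0)+C$. This proves (ii). ∎
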